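\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newenvironment*{proof}[1][]{\par\medskip\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\het}{\operatorname{het}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A threshold for the identifiability of identity coefficients at linked biallelic loci}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relatedness of $N$ diploid individuals is summarized by their identity
coefficients, the probabilities of the ways in which their $2N$ genes can be
identical by descent. Independent biallelic loci do not determine these
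coefficients, even for $N=2$. We ask how many completely linked biallelic
sites are needed when genotypes are unphased. Haplotype frequencies are assumed
known, and the coefficients may form any probability distribution.

If all haplotypes have positive frequency, two sites suffice for a pair, and
$21\log_2(2N)$ suffice in general. As $N\to\infty$, there is a sharp threshold at
$\frac43\log_2N$ sites. Below it, the identifiable linear parameters span a
vanishing fraction of the dimensions, even if blocks with all possible haplotype
frequencies are combined. Above it, they span all but a vanishing fraction, at a
single block with generic frequencies. For phased data the threshold is
$\log_2N$, so missing phase costs one third more sites. Identifying every
coefficient is strictly harder: when blocks with varying frequencies are
combined, the required number of sites lies between $1.334\log_2N$ and
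$1.373\log_2N$ for large~$N$.
\end{abstract}

\section{Introduction}
Relatives carry copies of the same ancestral genes. At any locus, the genes of a
group of individuals thus fall into classes that are {\em identical by descent}
(IBD). The arrangement of the classes is the group's {\em identity mode}, and the
probabilities of the modes are its {\em identity coefficients}. Two diploid
individuals have 9 modes~\cite{Jacquard}, three have 66, and four have
712~\cite{Thompson}.

Cs\H{u}r\"os~\cite{Csuros} proved that independent biallelic loci cannot
determine the nine pairwise coefficients. In Jacquard's ordering, adding a
multiple of
\begin{equation}\label{eq:null}
\mathbf{z}_1=(0,1,0,-1,0,-1,-1,2,0)
\end{equation}
to the coefficients changes no genotype probability, at any allele frequency.
Garc\'{\i}a-Cort\'es, Legarra and Toro~\cite{GLT} also found that two alleles are
too few, and illustrated full estimation with three. Steif and
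Tykesson~\cite{ST} met the same obstruction for randomly two-colored partitions
of four or more points.

These results leave linkage aside, as Cs\H{u}r\"os points out. Nearby sites tend
to share their identity mode, and methods for detecting IBD in pairs~\cite{HA}
and larger groups~\cite{Moltke} depend on this. How many sites, then, must share
a mode before the ambiguity disappears? With known phase, $L$ sites act as one
locus with $2^L$ alleles. Ordinary genotypes are unphased, however, and an
individual who is heterozygous at $k\ge1$ sites may carry any of $2^{k-1}$
haplotype pairs. General theorems on mixtures with repeated
observations~\cite{VS} give bounds proportional to the number of modes, which
grows faster than exponentially in the group size~$N$.

We show that logarithmically many sites suffice when haplotype frequencies are
known and positive. For generic frequencies we locate the transition from almost
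no identifiability to almost complete identifiability: it occurs at
$\frac43\log_2N$ sites. We also show that the last few coefficients need a
strictly larger constant, and determine that constant to within~3\% for blocks
with varying frequencies.

\section{Theory}
\subsection{Identity modes and genotype distributions in a block}
Throughout, $N\ge2$ and $\log$ is the binary logarithm. An identity mode is a
partition of the $2N$ genes, where the order of the two genes within an
individual is ignored. We draw it as a graph~$G$ whose vertices are the IBD
classes. Individual $e\in\{1,\dotsc,N\}$ is an edge joining the classes of its two
genes. Edges are labeled and vertices are not. Loops and parallel edges may
occur, but isolated vertices may not. The degree of a vertex is the size of its
class. We write $v(G)$ for the number of vertices, $M_N$ for the number of modes,
and $\bD=(\Delta_G)$ for the identity coefficients, which may be any probability
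distribution over the modes.

A {\em block} consists of $L$ biallelic sites inherited without recombination or
mutation, so that one mode applies to all of them. The IBD classes receive
independent haplotypes from a known distribution~$p$ on $\{0,1\}^L$. If a
labeling~$h$ assigns haplotypes to the vertices, then individual~$e$ with ends
$u,w$ has the unphased genotype
\[
s_e=h(u)+h(w)\in\{0,1,2\}^L .
\]
We say that $(G,h)$ {\em produces} the {\em pattern} $\bs=(s_1,\dotsc,s_N)$. The
pattern distribution is
\begin{equation}\label{eq:model}
\mathbf{f}=\mF_p\cdot\bD,\qquad
\mF_p(\bs,G)=\sum_{h\colon(G,h)\text{ produces }\bs}\ \prod_{u}p\bigl(h(u)\bigr).
\end{equation}
For $N=2$ and $L=1$, this is the linear system of~\cite{Csuros}.

\subsection{Identifiable parameters}
Two sampling schemes are considered in~\cite{Csuros}, and both carry over. One may
observe many groups at the same block, or one group at many independent blocks
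whose frequencies differ.

\begin{definition}
A linear parameter $\theta=\sum_Ga_G\Delta_G$ is {\em identifiable at~$p$} if it
is determined by $\mF_p\bD$. It is {\em identifiable across blocks} if it is
determined by the vectors $\mF_p\bD$ for all distributions~$p$ together.
\end{definition}

The columns of $\mF_p$ sum to one, so a small multiple of any null vector can be
added to a positive~$\bD$. Hence $\theta$ is identifiable at~$p$ exactly when
$\mathbf{a}=(a_G)$ lies in the row space of~$\mF_p$, and across blocks exactly
when it lies in the sum of all these row spaces. Denote the two dimensions by
$r(p)$ and~$r^*$, so that
\[
r(p)\le r^*\le M_N .
\]
Equivalently, $r^*$ is the dimension spanned by the columns of~\eqref{eq:model} as
functions of $(\bs,p)$. These functions are polynomial in~$p$. Restricting $p$ to
any subset of the simplex with positive Lebesgue measure therefore leaves
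identifiability across blocks unchanged.

For a pair of individuals, one extra site removes the ambiguity.

\begin{theorem}\label{tm:pair}
Let $N=2$ and $L=2$. If all four haplotypes have positive frequency under~$p$,
then all nine identity coefficients are identifiable at~$p$.
\end{theorem}

For example, take two sites in linkage equilibrium, with allele frequencies
$p_i=1-q_i$. The first individual is heterozygous at site~1 and the second at
site~2 with probability
\[
4p_1q_1p_2q_2\,(\Delta_7+\Delta_8+\Delta_9).
\]
This is a two-person version of identity disequilibrium~\cite{WC}, and it changes
along the vector~\eqref{eq:null}.

\begin{theorem}\label{tm:positive}
If $L\ge21\log(2N)$ and all haplotypes have positive frequency under~$p$, then all
$M_N$ identity coefficients are identifiable at~$p$.
\end{theorem}

Theorem~\ref{tm:positive} covers polymorphic sites in linkage equilibrium, with
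any allele frequencies.

\subsection{Thresholds for the number of sites}
Our main result finds the leading constant for generic frequencies.

\begin{theorem}\label{tm:threshold}
Fix $\epsilon>0$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $L\le(\frac43-\epsilon)\log N$, then $r^*=o(M_N)$. In particular,
only a vanishing fraction of the coefficients are identifiable across blocks.
\item[(b)] If $L\ge(\frac43+\epsilon)\log N$, then
$r(p)\ge\bigl(1-O(1/N)\bigr)M_N$ for Lebesgue-almost every~$p$. Moreover, all but
a fraction $O(1/N)$ of the coefficients are identifiable across blocks.
\end{enumerate}
\end{theorem}

The constant comes from Hardy--Weinberg proportions. Specifying a mode takes about
$2\log N$ bits per individual. Three genotypes could carry $\log3$ bits per site.
But in a typical mode no assignment of alleles to the classes creates an
appreciable deficit of heterozygotes, and this limits a site to $3/2$ bits per
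individual. Part~(b) shows that the resulting ratio $2/(3/2)$ is attained. For
comparison, the phased problem is elementary.

\begin{claim}\label{cm:phased}
Suppose that each individual's unordered pair of haplotypes is observed. If
$L\ge\log(2N)$, then all coefficients are identifiable at every positive~$p$. If
$L\le(1-\epsilon)\log N$ for a fixed $\epsilon>0$, then $r^*=o(M_N)$.
\end{claim}

With phase, almost all coefficients and all coefficients thus have the same
leading constant. Without phase they do not. Let $L^*(N)$ be the least~$L$ for
which every coefficient is identifiable across blocks. Longer blocks have the
same property, since added sites may be ignored.

\begin{theorem}\label{tm:all}
For all sufficiently large~$N$,
\[
1.334\,\log N\;\le\;L^*(N)\;\le\;\frac{\log N}{2-\log(1+\sqrt2)}+O(\log\log N).
\]
The leading constant on the right is $1.3727\dotsc$
\end{theorem}

\subsection{Estimation from independent blocks}
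At a fixed block, any parameter identifiable at~$p$ is a linear combination of
pattern probabilities. Empirical frequencies from independent groups estimate it
consistently. The same holds across blocks.

\begin{claim}\label{cm:estimate}
Suppose that we observe independent pairs $(p^{(i)},\bs^{(i)})$, $i=1,\dotsc,n$,
where the $p^{(i)}$ have a common known density on the simplex, and $\bs^{(i)}$ has
conditional distribution $\mF_{p^{(i)}}\bD$. A linear parameter has an estimator
that is consistent for all~$\bD$ as $n\to\infty$ if and only if it is identifiable
across blocks.
\end{claim}

\section{Discussion}
The ambiguity found in~\cite{Csuros} persists over any number of independent
sites, but logarithmically many linked sites remove it. For generic frequencies,
Theorem~\ref{tm:threshold} and Claim~\ref{cm:phased} show that four unphased sites
are asymptotically worth three phased ones.

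One could avoid phase ambiguity altogether with a panel of haplotypes whose
pairwise sums all differ, that is, a Sidon set. Lindstr\"om's
construction~\cite{Lindstrom} provides $2N$ such haplotypes on
$(2+o(1))\log N$ sites. By the bound of Cohen, Litsyn and Z\'emor~\cite{CLZ}, every
such panel needs more than $1.73\log N$ sites for large~$N$. The upper bounds in
Theorems~\ref{tm:threshold} and~\ref{tm:all} are well below this limit. They need
unique sums only along the edges of one mode at a time.

Several ingredients of the proofs come from elsewhere. The patterns for
Theorem~\ref{tm:positive} are chosen so that the most parsimonious phasing, in the
sense of Gusfield~\cite{Gusfield}, determines the mode. An unphased site is a
binary adder channel, whose sum capacity is the classical $3/2$ bits~\cite{CT}. The
fractional moment behind the constant $1.3727\dotsc$ follows Gallager's method for
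error exponents~\cite{Gallager}. The lower bound in Theorem~\ref{tm:all} starts
from the conditioning argument of Raghavendra and Tan~\cite{RT}. That argument is
akin to the wringing used by Ahlswede~\cite{Ahlswede} and Kosut~\cite{Kosut} for
multiple-access channels at a fixed error probability. Here we need a bound at
exponentially small error probability, which we prove in Claim~\ref{cm:collide}.

Two constants remain undetermined. We do not know the limit of $L^*(N)/\log N$, or
whether it exists. Also, linkage equilibrium is not a generic condition, so for it
we only have the lower bound~$4/3$ and the upper bound~$21$. Finally, the results
concern the identifiability of an unrestricted~$\bD$. They give no useful sample
sizes, and they make no use of the inequalities that pedigrees impose on identity
coefficients~\cite{MEV}.

\appendix
\section{Triangular submatrices}\label{app:triangular}
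A pattern $\bs$ {\em singles out}~$G$ at~$p$ if $\mF_p(\bs,G)>0$ and every other
mode $G'$ with $\mF_p(\bs,G')>0$ has $v(G')>v(G)$. Suppose that each mode~$G$ in
some family is singled out by a pattern~$\bs_G$. Sort the family by number of
vertices. The square matrix $\bigl(\mF_p(\bs_G,G')\bigr)$ indexed by the family is
then triangular with a positive diagonal, and so it is invertible.

An injective labeling $h$ of~$G$ with values in $C\subseteq\{0,1\}^L$ is
{\em separating within~$C$} if each genotype $s_e$ is the sum of only one unordered
pair of elements of~$C$. Pairs may repeat an element. The genotype of a loop is
homozygous at all sites, so loops always meet this condition.

\begin{claim}\label{cm:separating}
Let $h$ be a labeling of $G$ that is separating within~$C$. Suppose that $(G',h')$
produces the same pattern, and that $h'$ takes values in~$C$. Then $G'=G$ or
$v(G')>v(G)$. Also, the maximum degree of $G'$ is at most that of~$G$.
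\end{claim}
\begin{proof}
Every individual has the same pair of haplotypes under $h$ and~$h'$. Thus
$h^{-1}\circ h'$ maps the vertices of~$G'$ onto those of~$G$, and sends the ends of
each edge to the ends of the same edge. Such a map cannot decrease a degree. If it
is bijective, then $G'=G$.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:pair}]
After loops and repeated edges are removed, each of the nine graphs embeds in the
cycle $00,01,11,10$. In the resulting pattern no individual is heterozygous at both
sites, so the labeling is separating within $\{0,1\}^2$. By
Claim~\ref{cm:separating}, every mode is singled out.
\end{proof}

For haplotypes $x,y$, let $[x,y]$ be the set of haplotypes that agree with $x$
and~$y$ wherever these two agree. Then $z\in[x,y]$ if and only if $x+y-z$ is a
haplotype.

\begin{proof}[ of Theorem~\ref{tm:positive}]
Say that a site {\em splits} two sets of haplotypes if it has allele~0 throughout
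one and allele~1 throughout the other. Among $2N$ independent uniform haplotypes,
the probability that some four of them have a division into two nonempty sets that
no site splits is at most
\[
7\binom{2N}{4}(7/8)^L<(2N)^4(7/8)^L<1 .
\]
So we can label $G$ in such a way that any two disjoint nonempty vertex sets, with
at most four vertices in total, are split. Identify the vertices with their labels,
which are distinct. We show that the resulting pattern singles out~$G$.

Let $(G',h')$ produce the same pattern. Merging vertices with equal labels only
reduces $v(G')$, so we may assume that $h'$ is injective. Identify the vertices
of~$G'$ with their labels too. For a vertex $z$ of~$G'$, let $\mathcal A(z)$ be the
family of the end-sets $\{x,y\}$, in~$G$, of the edges that meet $z$ in~$G'$. Each
member satisfies $z\in[x,y]$. Disjoint end-sets are split, so any two members
intersect. Consequently $z$ is of exactly one of three kinds:
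\begin{itemize}
\item {\em central}: the members of $\mathcal A(z)$ have exactly one common vertex,
its center;
\item {\em private}: $\mathcal A(z)$ has a single member $\{x,y\}$, with $x\ne y$;
\item {\em triangular}: $\mathcal A(z)$ consists of the three sides of a triangle.
\end{itemize}

A loop of $G$ at~$x$ is also a loop of~$G'$, at a central vertex with center~$x$.
Consider now an edge with ends $x\ne y$ in~$G$ and ends $z,z'$ in~$G'$. Say that $z$
{\em leans to}~$x$ if $z\in[x,u]$ for some vertex $u\ne y$ of~$G$, and define leaning
to~$y$ symmetrically. A central vertex leans to its center, and a triangular vertex
leans to both $x$ and~$y$. The vertices $z$ and $z'$ cannot both lean to~$x$. Indeed,
if $z\in[x,u]$ and $z'\in[x,u']$, then $z+z'$ is homozygous at a site that splits
$\{x,u,u'\}$ from $\{y\}$, whereas $x+y$ is heterozygous there. The same applies
to~$y$. Hence two central ends have different centers, and every neighbor of a
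triangular vertex is private.

A private vertex $z$ with end-set $\{x,y\}$ has only one neighbor, namely $x+y-z$.
We can therefore define a map $\psi$ from the non-triangular vertices of~$G'$ to the
vertices of~$G$ as follows. A central vertex goes to its center. A private vertex
with a central neighbor goes to the member of its end-set other than that neighbor's
center. Two adjacent private vertices go to the two members of their end-set. The
three private neighbors of a triangular vertex go bijectively to the corners of its
triangle.

If an edge has no triangular end in~$G'$, then $\psi$ maps its ends onto its ends
in~$G$. Otherwise, its ends in~$G$ are corners of the triangle, and they also lie in
the image. So $\psi$ is surjective, and $v(G')\ge v(G)$. In the case of equality,
there are no triangular vertices and $\psi$ is a bijection preserving every edge.
Then $G'=G$.
\end{proof}

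\section{Mode counts and the threshold}\label{app:threshold}
Let $K_v=\binom{v+1}2$ be the number of unordered pairs from $\{1,\dotsc,v\}$. Each
of the $K_v^N$ sequences of $N$ pairs defines a mode, after unused vertices are
dropped. A mode arises from at most $v!$ sequences, so
\begin{equation}\label{eq:lowercount}
M_N\ge\#\{G\colon v(G)\le v\}\ge K_v^N/v! .
\end{equation}
Taking $v=\lceil N/\log N\rceil$ gives
\begin{equation}\label{eq:MN}
\log M_N\ge(2-o(1))N\log N .
\end{equation}
A vertex permutation that preserves the end-set of every edge can only swap the
vertices within two-vertex components. Hence a mode with exactly $v$ vertices arises
from at least $v!/2^{v/2}$ sequences, and there are at most $2^{v/2}K_v^N/v!$ such
modes. Fix $0<\gamma<1$. The last bound is at most $(2N)^N$ for $v\le\sqrt N$, and at
most $2^{(2-\gamma^2+o(1))N\log N}$ for $\gamma^2N\le v\le2N$. By~\eqref{eq:MN}, all
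but $o(M_N)$ modes satisfy
\begin{equation}\label{eq:vrange}
\sqrt N<v(G)<\gamma^2N .
\end{equation}
We also use the fact that there are at most $(2^L+1)^v\le2^{2Lv}$ monomials of degree
at most~$v$ in the haplotype frequencies.

\begin{proof}[ of Theorem~\ref{tm:threshold}(a)]
An assignment of alleles to the vertices at one site determines the allele
frequency~$a$ and the fraction~$t$ of heterozygotes among the $N$ individuals. Call a
mode {\em regular} if it satisfies~\eqref{eq:vrange} and every assignment has
\begin{equation}\label{eq:HW}
t\ge2a(1-a)-4\gamma .
\end{equation}

Fix $v$ in the range~\eqref{eq:vrange}, and give allele~1 to $\alpha v$ of the vertices
$1,\dotsc,v$. Draw $N$ unordered pairs independently and uniformly. Then
$\EXP a=\alpha$ and $\EXP t=2\alpha(1-\alpha)v/(v+1)$. By Hoeffding's inequality,
$|a-\alpha|\le\gamma$ and $t\ge\EXP t-\gamma$, except with probability at most
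$3e^{-2\gamma^2N}$. For large~$N$, these two inequalities imply~\eqref{eq:HW}. Summing
over the $2^v$ assignments and using~\eqref{eq:lowercount}, the number of irregular
modes with $v$ vertices is at most
\[
2^v\cdot3e^{-2\gamma^2N}\cdot\frac{2^{v/2}K_v^N}{v!}
\le3\bigl(2^{3/2}e^{-2}\bigr)^{\gamma^2N}M_N .
\]
Since $2^{3/2}<e^2$, all but $o(M_N)$ modes are regular.

Consider one site in a regular mode. Choose an individual at random, and list its
alleles in random order. The ordered pair has entropy at most $2H(a)$, where $H$ is
the binary entropy function. Its entropy also equals $t$ plus the entropy of the
genotype proportions. By~\eqref{eq:HW}, the latter is at most
\[
2H(a)-2a(1-a)+4\gamma\le\tfrac32+4\gamma ,
\]
because $2H(a)-2a(1-a)$ is concave and symmetric about~$1/2$. By the usual bound on
multinomial coefficients, at most $(N+1)^22^{(3/2+4\gamma)N}$ vectors in $\{0,1,2\}^N$
have such proportions. For large~$N$, the regular modes together thus produce at most
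$2^{(3/2+5\gamma)NL}$ patterns.

The entries of their columns have degree less than $\gamma^2N$ in~$p$. As functions of
$(\bs,p)$, these columns therefore span at most $2^{(3/2+7\gamma)NL}$ dimensions.
Choose $\gamma$ with $(\frac32+7\gamma)(\frac43-\epsilon)<2$. Then this number is
$o(M_N)$ by~\eqref{eq:MN}. The irregular modes add only $o(M_N)$ columns.
\end{proof}

The sum of two independent uniform words of length~$L$ equals $s$ with probability
\[
\rho(s)=2^{\het(s)}/4^L,
\]
where $\het(s)$ counts the heterozygous sites.

\begin{proof}[ of Theorem~\ref{tm:threshold}(b)]
Call a mode {\em sparse} if all its degrees are below $D=\lceil6\log N\rceil$. A mode
is a multiset of classes, each of which is a multiset of individuals. A class of size
at least~$D$ involves at least $D/2$ individuals. It can be divided into two nonempty
classes in at least $2^{D/2-1}-1$ ways, and these give different modes. Conversely,
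any mode arises by such a division from at most $\binom{2N}2$ modes. The fraction of
modes that are not sparse is hence at most $2N^2/(2^{D/2-1}-1)=O(1/N)$.

Draw $n=8N$ independent uniform haplotypes $X_1,\dotsc,X_n$. Call a pair $i\ne j$
{\em bad} if $X_i+X_j=X_k+X_l$ for a different unordered pair $k,l$. If $k=l$, or if
the two pairs share an index, then $X_i$ or $X_j$ equals another drawn haplotype.
This has probability at most $2n2^{-L}$. Given $X_i+X_j=s$, the remaining
possibilities have total probability at most $n^2\rho(s)$. Choose $\gamma>0$ with
$(\frac32-\gamma)(\frac43+\epsilon)>2$. Applying Hoeffding's inequality to $\het(s)$,
a given pair is bad with probability at most
\[
\beta=2n2^{-L}+e^{-2\gamma^2L}+n^22^{-(3/2-\gamma)L}=O(N^{-\delta})
\]
for some $\delta>0$.

Fix an outcome with at most $\beta\binom n2$ bad pairs. At least $4N$ indices have at
most $2\beta n$ bad partners each. Let $C$ be the set of their haplotypes. These are
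distinct for large~$N$, since an index with a duplicated haplotype has only bad
partners. Label the vertices of a sparse mode one by one from~$C$, avoiding used
haplotypes and the bad partners of labeled neighbors. At most $2N+2\beta nD<4N$ choices
are excluded at any step. So every sparse mode~$G$ has a labeling that is separating
within~$C$. Let $\bs_G$ be its pattern.

Let $p_0$ be uniform on~$C$. By Claim~\ref{cm:separating}, the matrix
$\bigl(\mF_p(\bs_G,G')\bigr)$ indexed by the sparse modes is invertible at $p=p_0$. Its
determinant is a polynomial in~$p$, and is therefore nonzero almost everywhere on the
simplex. This proves the bound on~$r(p)$. By the same claim, the rows $\bs_G$
of~$\mF_{p_0}$ vanish outside the sparse columns. Every sparse $\Delta_G$ is thus
identifiable at~$p_0$, and hence across blocks.
\end{proof}

\begin{proof}[ of Claim~\ref{cm:phased}]
If $2^L\ge2N$, every mode has an injective labeling. Since the haplotype pairs are
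observed, the proof of Claim~\ref{cm:separating} shows that its pattern singles out
the mode. For the second statement, there are at most $4^{NL}$ phased patterns. The
modes satisfying~\eqref{eq:vrange} thus span at most $2^{(2+2\gamma^2)NL}$ dimensions,
which is $o(M_N)$ for small~$\gamma$.
\end{proof}

\section{Separating labelings for all modes}\label{app:upper}
\begin{proof}[ of the upper bound in Theorem~\ref{tm:all}]
{\em Reduction.} Suppose that $G$ has a labeling that is separating within its own
image~$C$. Append a site with allele~0 to all labels, and let $\bs$ be the resulting
pattern. Give the haplotypes in~$C$ any positive frequencies with sum below one. Put
the remaining mass on a haplotype with allele~1 at the new site, which cannot
contribute to~$\bs$. The probability of~$\bs$ is now a polynomial in the free
variables $p(x)$, $x\in C$. By Claim~\ref{cm:separating}, its coefficient at
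$\prod_{x\in C}p(x)$ is a fixed positive multiple of~$\Delta_G$. So $\Delta_G$ is
identifiable across blocks. It remains to construct such a labeling for every~$G$.

{\em Layers.} Put $\zeta=(1+\sqrt2)/4$, and let $\ell$ be the least integer with
$N\zeta^\ell\le1/300$. Then $\ell=\log N/(2-\log(1+\sqrt2))+O(1)$. Number the vertices
$1,2,\dotsc$ by non-increasing degree, so that $\deg i\le2N/i$. Let $n(i)$ be the least
power of two exceeding~$i$. Vertices with the same $n(i)$ form a {\em layer}. We have
\begin{equation}\label{eq:degree}
n(i)\deg i\le4N .
\end{equation}
There are $B=O(\log N)$ layers. Give them binary tags whose unordered pairwise sums all
differ. Random tags of length $k>4\log B$ have this property with positive
probability, because two different pairs have equal sums with probability at
most~$2^{-k}$.

The label of vertex~$i$ will be its layer's tag followed by a word
$x_i\in\{0,1\}^\ell$. A sum of two labels reveals the two layers. It therefore suffices
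to find distinct words such that
\begin{equation}\label{eq:goal}
x_j+x_i\ne x_k+x_l
\end{equation}
whenever $j<i$ are adjacent, $k<l$, the vertices $i$ and $l$ are in the same layer, and
all four indices differ. Distinctness of the words excludes the coincidences with a
repeated index.

{\em Two estimates.} Use $\rho$ for words of length~$\ell$, and note that
$\sum_s\rho(s)^{3/2}=\zeta^\ell$. For independent uniform words $X,Y,W$ and any $n>0$,
\begin{gather}
\PROB\bigl\{\rho(X+Y)>n^{-2}\bigr\}\le n\zeta^\ell,\label{eq:heavy}\\
\PROB\bigl\{\rho(X+Y)\le n^{-2},\ W\in[X,Y]\bigr\}
=2^\ell\!\!\sum_{\rho(s)\le n^{-2}}\!\!\rho(s)^2\le\frac{2^\ell\zeta^\ell}{n}.\label{eq:light}
\end{gather}
Both events are invariant under flipping a site in all the words. Conditioning on the
value of any one word thus leaves their probabilities unchanged.

{\em Choosing the words.} We choose $x_1,x_2,\dotsc$ in turn. At step~$i$, put $n=n(i)$.
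Consider two families of triples $(j;k,l)$ of distinct vertices preceding~$i$, with
$k<l$. The family $\mathcal T_1$ consists of those in which $j$ is adjacent to~$i$. The
family $\mathcal T_2$ consists of those in which $k$ is adjacent to~$l$, and $l$ is in
the layer of~$i$. A word $x$ is {\em forbidden} if
\begin{enumerate}
\item[(i)] it has already been used; or
\item[(ii)] $\rho(x+x_j)>n^{-2}$ for some neighbor $j<i$ of~$i$; or
\item[(iii)] $x+x_j=x_k+x_l$ and $\rho(x_k+x_l)\le n^{-2}$ for some triple in
$\mathcal T_1\cup\mathcal T_2$.
\end{enumerate}
If at most half of all words are forbidden, choose $x_i$ uniformly among the rest.
Otherwise the step {\em fails}, and we choose $x_i$ uniformly among all words. Either
way, each word has conditional probability at most $2\cdot2^{-\ell}$.

If no step fails, then~\eqref{eq:goal} holds. Indeed, rule~(ii) gives
$\rho(x_j+x_i)\le n(i)^{-2}$. Equality in~\eqref{eq:goal} is then excluded by
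$\mathcal T_1$ at step~$i$ if $l<i$, and by $\mathcal T_2$ at step~$l$ if $l>i$.

{\em Counting forbidden words.} Fix a step and one of its two families. Let $Z$ count
the triples in the family with $\rho(x_k+x_l)\le n^{-2}$ and $x_j\in[x_k,x_l]$. The
family forbids at most $Z$ words. Mark $k$ and $l$ in each triple of~$\mathcal T_1$, and
mark $j$ and $l$ in each triple of~$\mathcal T_2$. By~\eqref{eq:degree}, the family has
at most $4Nn$ triples, and any vertex is marked in at most $5N$ of them. We claim that,
for every positive integer~$m$,
\begin{equation}\label{eq:moment}
\EXP Z^m\le8^m\bigl(4N\zeta^\ell2^\ell+15mN\bigr)^m .
\end{equation}
Expand $Z^m$ over sequences of $m$ triples. A sequence involves at most $3m$ words, so
its probability is at most $2^{3m}$ times its probability for independent uniform
words. For independent words, sum over the triples one at a time. At most $3m\cdot5N$
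choices for the next triple have a marked vertex that occurs in an earlier triple.
Every other choice has conditional probability at most $2^\ell\zeta^\ell/n$,
by~\eqref{eq:light}. This proves~\eqref{eq:moment}.

Take $m=\lceil\log N\rceil+3$. By Markov's inequality,
$Z\le16(4N\zeta^\ell2^\ell+15mN)$ except with probability $2^{-m}\le1/(8N)$. With
probability at least~$1/2$, this holds for both families at all of the at most $2N$
steps. By~\eqref{eq:degree} and~\eqref{eq:heavy}, the fraction of forbidden words at
every step is then at most
\[
2N2^{-\ell}+4N\zeta^\ell+128N\zeta^\ell+480mN2^{-\ell}\le\frac{132}{300}+o(1)<\frac12 ,
\]
where we used $2^\ell\ge N^{1.37}$. So no step fails. The labels have
$\ell+O(\log\log N)$ sites in total.
\end{proof}

\section{Colliding sums}\label{app:lower}
For a set $V$ of haplotypes, write $V+V=\{x+y\colon x,y\in V\}$.

\begin{claim}\label{cm:collide}
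For all sufficiently large~$L$, every set $V\subseteq\{0,1\}^L$ of size
$v=\lceil2^{0.7494L}\rceil$ satisfies
$|V+V|\le\bigl(1-2^{-0.000145L}\bigr)K_v$.
\end{claim}
\begin{proof}
Recode the alleles as $\pm1$. The plan is to couple two random elements of~$V$ so that
they disagree slightly too often, which confines their sum to a small set. All
asymptotic estimates are uniform in~$V$.

{\em Removing correlations.} Let $X$ be uniform on~$V$, and let $i_1,i_2,\dotsc$ be
independent uniform sites. Let $H_k\in[0,1]$ be the conditional entropy of
$X_{i_{k+1}}$ given $X_{i_1},\dotsc,X_{i_k}$, averaged over the sites. Then $H_k-H_{k+1}$
is the average conditional mutual information between $X_{i_{k+1}}$ and $X_{i_{k+2}}$,
given the same $k$ coordinates. It is at most $1/T$ for some $k<T=\lceil\sqrt L\,\rceil$.
Fix $k$ sites for which this bound holds. With probability at least~$1/2$, their
alleles leave an average mutual information of at most~$2/T$. One such choice of
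alleles has probability at least $2^{-T-1}$. It defines a subset $V'\subseteq V$ with
$|V'|\ge v2^{-T-1}$.

From now on, $X$ has the uniform distribution $\mu$ on~$V'$. By Pinsker's inequality,
\begin{equation}\label{eq:cov}
\sum_{i,j}\Cov(X_i,X_j)^2\le4L^2/T=o(L^2).
\end{equation}

{\em The coupling.} Define the following functions on~$V'$:
\[
b_i=\EXP[X_i\mid X_1,\dotsc,X_{i-1}],\qquad\phi_i=X_i-b_i,\qquad\sigma_i^2=1-b_i^2 .
\]
Given the earlier coordinates, $\phi_i$ has mean zero and variance $\sigma_i^2\le1$. For
a set $S$ of sites and a function~$g$, put $\phi_S=\prod_{i\in S}\phi_i$ and
$\hat g(S)=\EXP[g\phi_S]$. Then
\begin{equation}\label{eq:bessel}
\sum_S\hat g(S)^2\le\EXP g^2 .
\end{equation}
To see this, write $g=g'+g''\phi_L$, where $g'$ and $g''$ depend only on the first $L-1$
coordinates. The terms with $L\notin S$ are the coefficients of~$g'$, and those with
$L\in S$ are the coefficients of $g''\sigma_L^2$. By induction on~$L$, the sum is at most
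$\EXP[(g')^2]+\EXP[(g'')^2\sigma_L^4]\le\EXP g^2$.

Let $\eta=0.01$, and define
\[
\nu(x,y)=\mu(x)\mu(y)\prod_{i=1}^L\bigl(1-\eta\,\phi_i(x)\phi_i(y)\bigr).
\]
The factors are positive because $|\phi_i|\le2$. Also, $\EXP\phi_S=0$ for
$S\ne\emptyset$. Expanding the product shows that $\nu$ is a probability distribution
with both marginals equal to~$\mu$. With~\eqref{eq:bessel}, the expansion also gives
\begin{equation}\label{eq:noise}
\EXP_\nu\bigl[g(X)g(Y)\bigr]=\sum_S(-\eta)^{|S|}\hat g(S)^2
\le(\EXP g)^2-\eta\sum_i\hat g(\{i\})^2+\eta^2\EXP g^2 .
\end{equation}
Under $\mu\times\mu$, the $i$th factor has mean square at most $1+\eta^2$ given the
earlier coordinates. So, by the Cauchy--Schwarz inequality, every set
$\mathcal E\subseteq V'\times V'$ satisfies
\begin{equation}\label{eq:change}
|\mathcal E|\ge|V'|^2\,\nu(\mathcal E)^2\,(1+\eta^2)^{-L}.
\end{equation}

{\em Excess disagreement.} Put $m_i=\EXP X_i$, $g_i(x)=x_i-m_i$, and
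$U=\sum_ig_i(X)g_i(Y)$. We have $\hat g_i(\{i\})=\EXP\sigma_i^2$. The chain rule and the
standard bound $H(q)\le2\sqrt{q(1-q)}$ give $\log|V'|\le\sum_i\EXP\sigma_i$. By Jensen's
inequality, for large~$L$,
\[
\frac1L\sum_i\bigl(\EXP\sigma_i^2\bigr)^2\ge\Bigl(\frac{\log|V'|}L\Bigr)^4>0.3 .
\]
Apply~\eqref{eq:noise} first to the functions $g_i$, for which $\EXP g_i^2\le1$. Then
apply it to the products $g_ig_j$, for which $\EXP[g_i^2g_j^2]\le4$.
With~\eqref{eq:cov}, we get
\[
\EXP_\nu U\le(-0.3\eta+\eta^2)L=-0.29\eta L,\qquad
\EXP_\nu U^2\le o(L^2)+4\eta^2L^2\le5\eta^2L^2 .
\]
Let $\pi=\nu\{U\le-0.28\eta L\}$. The Cauchy--Schwarz inequality yields
$0.29\le0.28+\sqrt{5\pi}$. Hence
\begin{equation}\label{eq:U}
\nu\{U\le-0.0028L\}\ge2\cdot10^{-5}.
\end{equation}

{\em Few sums.} Let $\lambda(x)=\prod_i\frac12(1+m_ix_i/2)$, and let $Q$ be the
distribution of the sum of two independent words with distribution~$\lambda$. Words $x$
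and $y$ differ at $d=(L-\sum_ix_iy_i)/2$ sites, and $Q(x+y)=2^d\lambda(x)\lambda(y)$.
Every function of $x_i\in\{\pm1\}$ is affine, so
\[
-\log Q(X+Y)=w+\Lambda(X)+\Lambda(Y)+U/2 .
\]
Here $\Lambda=\sum_ic_ig_i$ for some constants $|c_i|\le2$, and
\[
w=\sum_i\Bigl(\tfrac32+\tfrac12m_i^2-2\,\EXP\log(1+m_iX_i/2)\Bigr).
\]
The inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, gives
$\EXP\log(1+m_iX_i/2)\ge m_i^2/4$. Thus $w\le3L/2$. By~\eqref{eq:cov}, $\Lambda(X)$ and
$\Lambda(Y)$ have variance $o(L^2)$, and they have mean zero. Chebyshev's inequality
and~\eqref{eq:U} now show that
\[
\mathcal E=\bigl\{(x,y)\in V'\times V'\colon Q(x+y)\ge2^{-1.49861L}\bigr\}
\]
has $\nu(\mathcal E)\ge10^{-5}$ for large~$L$.

Put $J=v^22^{-0.000145L}\ge2^{1.498655L}$. Since $\log(1+\eta^2)<0.0001443$,
inequality~\eqref{eq:change} gives $|\mathcal E|\ge4J$ for large~$L$. So $\mathcal E$
accounts for at least $2J$ unordered pairs. As $Q$ is a probability distribution, these
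pairs have at most $2^{1.49861L}\le J$ different sums. Hence $|V+V|\le K_v-J$, and the
claim follows from $K_v\le v^2$.
\end{proof}

\begin{proof}[ of the lower bound in Theorem~\ref{tm:all}]
Let $L=L^*(N)$, which tends to infinity by Theorem~\ref{tm:threshold}(a). Take $v$ as in
Claim~\ref{cm:collide}, and let $R$ be the largest value of $|V+V|$ over sets of $v$
haplotypes. By~\eqref{eq:model}, the column of a mode with at most $v$ vertices is a sum
of terms, each of which is a monomial times the indicator of a pattern. There are at
most $2^{2Lv}$ monomials. Each occurs with at most $R^N$ patterns, because every
genotype is the sum of two haplotypes that appear in the monomial. The columns are
linearly independent, so~\eqref{eq:lowercount} gives
\[
K_v^N/v!\le2^{2Lv}R^N .
\]
Since $v!\le2^{Lv}$, it follows that $R/K_v\ge2^{-3Lv/N}\ge1-3Lv/N$.
Claim~\ref{cm:collide} now implies $N\le3Lv\,2^{0.000145L}$, that is,
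$\log N\le(0.749545+o(1))L$. Finally, $1/0.749545>1.334$.
\end{proof}

\section{Consistent estimators}
\begin{proof}[ of Claim~\ref{cm:estimate}]
If $\theta$ is not identifiable across blocks, then two coefficient vectors with
different values of~$\theta$ give the same distribution of the data. No estimator is
consistent for both. For the converse, let $\mathbf{A}=\EXP[\mF_p^{\top}\mF_p]$. A vector
is annihilated by $\mathbf{A}$ exactly when it is annihilated by $\mF_p$ almost surely.
Since $p$ has a density, this is equivalent to being annihilated by every~$\mF_p$. The
range of $\mathbf{A}$ is therefore the sum of the row spaces, and an identifiable
parameter has $\mathbf{a}=\mathbf{A}\mathbf{c}$ for some~$\mathbf{c}$. The entries
$(\mF_{p^{(i)}}\mathbf{c})(\bs^{(i)})$ are bounded, independent and identically
distributed, with mean $\mathbf{c}^{\top}\mathbf{A}\bD=\theta$. Their average converges
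to~$\theta$.
\end{proof}

\end{document}
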